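# Adaptive multipath routing without node prices: convergence in a fluid model of pinned connections

Claude

*Autonomous unpublished manuscript*

***Abstract*— In node-based multipath congestion control, routers adapt their per-destination split ratios using congestion prices announced from downstream. We ask whether these announcements are needed when the ratios divide connections, rather than packets, among the next hops. In a fluid model they are not. It suffices for each router to place rerouted connections in proportion to the traffic its next hops currently carry.**

We assume acyclic next-hop sets, an initial state that uses every permitted path, and smooth, strictly concave utilities whose marginals decrease from infinity to zero. With primal congestion control and smooth convex link costs of positive slope, the system converges to maximum surplus, whatever the source gains, the rerouting period and the fraction rerouted. If congestion control equilibrates between reroutings, the same holds for continuously differentiable barrier costs and, under hard capacity constraints, for almost every capacity vector. In each case the optimality gap after $n$ rounds is $o(1/n)$.

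## I. Introduction

Hop-by-hop routing has been treated as a distributed optimization since the work of Gallager [3], in which each node learns marginal delays from its neighbors and shifts traffic accordingly. Paganini [8] joined this scheme to the congestion control of [5], [7], in order to maximize

$$S=\sum_k U_k(x^k)-\sum_l\phi_l(y_l), \tag{1}$$

the utility of the source rates $x^k$ less the cost of the link flows $y_l$. Routers in [8] keep only per-destination split ratios. To adapt them, they need *node prices*, which are computed recursively from the destination backwards. Section V of [8] observes that packet marking can deliver a price to the sources, but concludes that routers must still obtain theirs from routing announcements. The later designs in [9], [2] also pass such information between routers.

Section III-A of [8] mentions that one may prefer to keep each flow on a single route, provided the traffic totals still obey the split ratios. Suppose we drop this proviso, and let the ratios divide *connections*, as weighted hashing does. Connections on cheaper paths then run faster, so the traffic shares that a router observes differ from the ratios it applied. Can this discrepancy replace the node prices?

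We show that it can, through the following rule: *use the observed traffic shares as the next split ratios*. A router needs no prices, no messages, and no knowledge of utilities, capacities or packet origins. Under the assumptions listed in the abstract, the rule reaches the optimum of (1) over the permitted paths (Theorems 6 and 7).

The proof has two parts. First, rerouting by traffic shares leaves all link loads unchanged as long as connections keep their rates, so it never undoes the progress of congestion control. This gives monotonicity but not optimality, since the optimum of any subnetwork is a rest point. We then show that link prices converge, and exclude the false rest points by an induction from the destination.

The closest earlier work we know is that of Vo, Le and Hong [14]. There, a source that controls each of its paths bounds its utility from below by Jensen's inequality, and repeatedly resets the weights of the bound to its own traffic fractions. When everything is rerouted in each round, destinations are distinct, and paths branch only at the sources, the iteration of our Section IV-B reduces to theirs. In our setting no entity holds path variables, and each router mixes the traffic of many sources. Path reselection by end-systems is studied in [6].

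Among switch-based schemes without feedback, LocalFlow [11] is optimal on networks with a symmetry property. LetFlow [13] exploits, as we do, the reaction of TCP to downstream congestion, and is supported by experiments and a parallel-path model. Reinforcement in proportion to flow also appears in models of slime molds [1] and ant trails [4]. With prices frozen, our rule resembles reward-weighted regression, whose convergence for a fixed Markov decision process is proved in [12] by comparing ratios of action probabilities. Proposition 4 uses a comparison of that kind.

To our knowledge, no rule based only on a router's own traffic counts was previously proved to optimize (1) on general acyclic forwarding graphs with many commodities.

## II. Problem formulation

The network is a finite directed graph, with links denoted by $l$ or $(i,j)$. There are $K$ commodities, and commodity $k$ has source $s(k)$ and destination $d(k)\ne s(k)$. Traffic for destination $d$ may use a fixed acyclic set of links $\mathcal L^d$. The union of these sets may contain cycles.

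Let $\mathcal R_k\neq\emptyset$ be the set of all paths from $s(k)$ to $d(k)$ in $\mathcal L^{d(k)}$. We treat these sets as disjoint, and in a formula involving a path $r$, the index $k$ is its commodity. Links of $\mathcal L^d$ that lie on no such path to $d$ are discarded, as are links that serve no destination. Paths are used only in the analysis.

Path flows $z_r\ge0$ determine

$$x^k=\sum_{r\in\mathcal R_k}z_r,\qquad y_l^d=\sum_{r\ni l,\ d(k)=d}z_r,\qquad y_l=\sum_d y_l^d. \tag{2}$$

Throughout, $U_k$ is $C^2$ on $(0,\infty)$, with $U_k''<0$, $U_k'(0+)=\infty$ and $U_k'(\infty)=0$. The value $U_k(0)\ge-\infty$ is defined as a limit, and $f_k$ denotes the inverse of $U_k'$. The usual logarithmic and power utilities qualify, and different commodities may have different utilities.

We consider the two problems of [8], over the permitted paths.

**Problem 1 (SYSTEM):** Maximize $\sum_kU_k(x^k)$ subject to $y_l\le c_l$, where all $c_l>0$.

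**Problem 2 (BARRIER):** Maximize (1), where each $\phi_l:[0,\infty)\to\mathbb R$ is convex, $C^1$, nondecreasing and nonconstant.

Problem 1 also has the form (1), with $\phi_l=0$ on $[0,c_l]$ and $\phi_l=\infty$ beyond. Utilities grow sublinearly and costs at least linearly, so in both problems $S(z)$ has bounded superlevel sets and attains a finite maximum $S^*$. By strict concavity, the optimal vector of source rates $x^*$ is unique.

We call $p$ a *price vector* for $z$ if, for every link,

$$\begin{aligned}&y_l\le c_l,\quad p_l\ge0,\quad p_l(c_l-y_l)=0&&\text{(Problem 1)},\\&p_l=\phi_l'(y_l)&&\text{(Problem 2)}.\end{aligned} \tag{3}$$

This relation is preserved under limits. The price of a path is $q_r=\sum_{l\in r}p_l$. A path is *cheapest* if it minimizes $q_r$ over its set $\mathcal R_k$.

## III. Decentralized implementation

### A. Control variables

Each commodity consists of a unit mass of infinitesimal connections. A connection is pinned to one path, sees the price of that path, and has its own rate $\xi$ and utility $U_k(\xi)$. Rates are normalized so that $x^k$ is their mean. This is the fluid description of $N$ connections, each sending $\xi/N$ with utility $U_k(\xi)/N$.

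Let $w_r$ be the mass of connections on path $r$, so $\sum_{r\in\mathcal R_k}w_r=1$. Their total traffic is $z_r$.

Each router has split ratios $\alpha_{i,j}^d\ge0$ that sum to one over its outgoing links in $\mathcal L^d$. When a connection is routed, the routers it meets choose next hops independently with these probabilities. It is thus assigned path $r$ with probability

$$\pi_r(\alpha)=\prod_{(i,j)\in r}\alpha_{i,j}^{d(k)}. \tag{4}$$

The only quantities a router measures are its *traffic shares*,

$$\frac{y_{i,j}^d}{\sum_{j'}y_{i,j'}^d}. \tag{5}$$

### B. Basic relationships

The first lemma restates the familiar fact that inputs and routing fractions determine link flows [3].

**Lemma 1:** Let all $z_r>0$, and let $\alpha$ be the traffic shares of $z$. Then the flows $\hat z_r=x^k\pi_r(\alpha)$ have the same $x^k$ and $y_l^d$ as $z$.

*Proof:* The source rates agree because $\pi(\alpha)$ is a probability distribution on each $\mathcal R_k$. Fix $d$, and let $u_i$ be the total rate of the sources at node $i$ with destination $d$. Both $z$ and $\hat z$ satisfy

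$$y_{i,j}^d=\alpha_{i,j}^d\Big(u_i+\sum_hy_{h,i}^d\Big).$$

For $z$ this follows from (5) and flow conservation, and for $\hat z$ from (4). Taken in topological order, these equations have a unique solution. ■

Let $p$ be a price vector for $z$, and let all $x^k>0$. Define

$$A(z,p)=\sum_rz_r\,[U_k'(x^k)-q_r]^2. \tag{6}$$

We call such a pair *balanced* if $A(z,p)=0$, that is, if every path in use has price equal to the marginal utility of its commodity.

**Lemma 2:** Let $p$ be a price vector for $z$, with all $x^k>0$. For every $z'\ge0$,

$$S(z')-S(z)\le\sum_r[U_k'(x^k)-q_r]\,(z_r'-z_r). \tag{7}$$

If $(z,p)$ is balanced, then $z$ maximizes $S$ among flows that vanish outside its support. If in addition $z$ uses only cheapest paths, then $S(z)=S^*$.

*Proof:* Bound each $U_k$ by its tangent at $x^k$, and use

$$\phi_l(y_l')\ge\phi_l(y_l)+p_l(y_l'-y_l), \tag{8}$$

which follows from (3). Since $\sum_lp_l(y_l'-y_l)=\sum_rq_r(z_r'-z_r)$, this gives (7). For a balanced pair, the brackets in (7) vanish on the support of $z$. If that support consists of cheapest paths, the remaining brackets are nonpositive. ■

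We call the problem *regular* if any two balanced pairs whose flows have the same support have the same prices. In a regular problem, only finitely many price vectors occur in balanced pairs.

**Lemma 3:** Problem 2 is always regular. For given paths and utilities, Problem 1 is regular for Lebesgue-almost every capacity vector.

The proof is in the Appendix.

### C. Route adaptation

Time is divided into rounds $n=0,1,\dots$. During round $n$, the assignment $w[n]$ is fixed and congestion control acts on the rates. Let $z[n]$ and $p[n]$ be the flows and prices at the end of the round.

At that moment each router sets $\alpha[n]$ equal to its traffic shares (5). A fraction $\theta\in(0,1]$ of the connections, selected independently of their paths, rates and histories, is then routed afresh:

$$w[n+1]=(1-\theta)\,w[n]+\theta\,\pi(\alpha[n]). \tag{9}$$

We always assume that $w_r[0]>0$ for every path, as happens if routers begin with equal splits. Rates will be positive, so all shares are defined and positive in every round.

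*Example.* A source has two disjoint two-hop paths. The first hops have ample capacity, and the second hops have capacities $(1,1)$ in one network and $(1,2)$ in another. If *packets* are split equally, the first router sees the same equilibrium in both networks: one unit of traffic and zero price on each of its links. A rule based on these observations that rests at the optimum of the first network is therefore stuck in the second. If *connections* are split equally, the two paths of the second network carry 1 and 2. The shares $(1/3,2/3)$ are then the optimal ratios.

For $m\ge1$, let *cohort* $m$ be the connections last rerouted just before round $m$. Cohort 0 consists of those never rerouted. In round $n\ge m\ge1$, the paths of cohort $m$ are distributed according to $\pi(\alpha[m-1])$. Let $\xi_r[m,n]$ be the mean rate, at the end of round $n$, of the members of cohort $m$ on path $r$. Empty cohorts, which occur when $\theta=1$, are ignored.

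The next result shows that a persistent rate advantage eliminates expensive paths. It needs no lower bound on the traffic through a node.

**Proposition 4:** Let $\bar p\ge0$ be link prices, with path prices $\bar q_r$. Suppose there are $a,b,\epsilon>0$ and $m_0\ge1$ such that:

(i) $\xi_r[m,n]\ge a$ and $x^k[n]\le b$ for all indices.

(ii) Whenever $r,r'\in\mathcal R_k$ and $\bar q_r<\bar q_{r'}$, we have $\xi_{r'}[m,n]\le b$ for all $n\ge m\ge0$, and

$$\xi_r[m,n]\ge(1+\epsilon)\,\xi_{r'}[m,n]\qquad\text{for all }n\ge m\ge m_0.$$

Then $z_r[n]\to0$ for every path that is not cheapest under $\bar p$.

*Proof:* Fix $d$, and let $D_i$ be the least price of a path from $i$ to $d$ in $\mathcal L^d$. Call a link $(i,j)\in\mathcal L^d$ *tight* if $D_i=\bar p_{i,j}+D_j$, and *slack* otherwise. Every node $i\neq d$ of $\mathcal L^d$ has a tight outgoing link, and a path is cheapest exactly when all its links are tight.

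Let $T_n$ and $N_n$ be the traffic for $d$ that leaves $i$ on tight and on slack links, respectively, at the end of round $n$. Put $\rho_n=N_n/T_n$. This is also the ratio of slack to tight probability at $i$ under $\alpha[n]$. Since traffic is bounded, it suffices to prove that $\rho_n\to0$ at every node.

We use induction in reverse topological order. Assume the claim at all nodes downstream of $i$, and assume that $i$ has a slack link, since otherwise $\rho_n=0$. Let $\eta_m$ be the minimum, over tight links $(i,j)$, of the probability that a path drawn from $j$ under $\alpha[m-1]$ uses only tight links. The induction hypothesis gives $\eta_m\to1$. Choose $m_1\ge m_0$ and $\lambda<1$ such that

$$\frac1{(1+\epsilon)\eta_m}\le\lambda\qquad\text{for }m\ge m_1.$$

*Recent cohorts.* Fix $n\ge m\ge m_1$, a commodity with destination $d$, and an initial segment $\sigma$, possibly empty, from its source to $i$. Consider the members of cohort $m$ of this commodity whose paths begin with $\sigma$. Their continuations from $i$ are drawn from $\alpha[m-1]$, regardless of $\sigma$.

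Let $\xi^\sigma$ be the largest $\xi_{r'}[m,n]$ among paths $r'$ that follow $\sigma$ and then take a slack link. A path that follows $\sigma$ and then uses only tight links is strictly cheaper than each such $r'$. By (ii), its mean rate is at least $(1+\epsilon)\xi^\sigma$. For this group of connections, the ratio of slack to tight traffic at $i$ is therefore at most

$$\frac{\rho_{m-1}}{(1+\epsilon)\eta_m}\le\lambda\rho_{m-1}.$$

*Old cohorts.* Fix $M\ge m_1$. In round $n\ge M$, the cohorts $m<M$ have total mass $(1-\theta)^{n-M+1}$ in each commodity. Their mean rates on paths with a slack link are at most $b$. Summing over all groups gives

$$\rho_n\le\lambda\max_{M-1\le m<n}\rho_m+\frac{Kb\,(1-\theta)^{n-M+1}}{T_n}. \tag{10}$$

We claim that the last term tends to zero for each fixed $M$. For $\theta=1$ it vanishes. For $\theta<1$, let $\mathcal T$ be the set of paths to $d$ that leave $i$ on a tight link, and put $\mu_n=\sum_{r\in\mathcal T}w_r[n]$. By (i) and Lemma 1,

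$$a\mu_n\le T_n=\sum_{r\in\mathcal T}x^k[n]\,\pi_r(\alpha[n])\le b\sum_{r\in\mathcal T}\pi_r(\alpha[n]).$$

Hence (9) gives $\mu_{n+1}\ge(1-\theta+\theta a/b)\mu_n$. It follows that $T_n\ge a\mu_0(1-\theta+\theta a/b)^n$ with $\mu_0>0$, which proves the claim.

*Conclusion.* Take $M=m_1$, and let $B$ bound the last term of (10). Induction on $n$ gives $\rho_n\le\max\{\rho_{m_1-1},B/(1-\lambda)\}$ for $n\ge m_1$, so $\rho_n$ is bounded. Now let $n\to\infty$ and then $M\to\infty$ in (10). We obtain $\limsup\rho_n\le\lambda\limsup\rho_n$, so $\rho_n\to0$. ■

**Corollary 5:** Suppose the problem is regular, the sequence $(z[n],p[n])$ is bounded, all its limit points are balanced, and $p[n+1]-p[n]\to0$. Then $p[n]$ converges to some $\bar p$. If (i) and (ii) hold for this $\bar p$, then every limit point of $z[n]$ is optimal, and $x[n]\to x^*$.

*Proof:* By regularity, $p[n]$ has finitely many limit points. A bounded sequence with finitely many limit points and vanishing increments converges. By Proposition 4, limit flows use only cheapest paths, so they are optimal by Lemma 2. ■

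## IV. Convergence of congestion control with routing by traffic shares

We now verify the hypotheses of Corollary 5 for two models of congestion control. The letter $C$ denotes constants that do not depend on time.

### A. Primal algorithm

Let round $n$ occupy the interval $[n\tau,(n+1)\tau]$. Each connection runs the primal law of [5] on its current path:

$$\dot\xi=\kappa_k(\xi)\,[U_k'(\xi)-q_r],\qquad p_l=\phi_l'(y_l), \tag{11}$$

where $\kappa_k$ is positive and $C^1$ on $(0,\infty)$. A connection keeps its rate when it is rerouted, so it need not be told that its path has changed.

The state is a family of measures $\nu_r$, of mass $w_r$, describing the rates on each path. Thus $z_r=\int\xi\,d\nu_r$, and $\nu^k=\sum_{r\in\mathcal R_k}\nu_r$ is a probability measure with mean $x^k$. Rerouting acts by

$$\nu_r\ \longleftarrow\ (1-\theta)\,\nu_r+\theta\,\pi_r(\alpha[n])\,\nu^k. \tag{12}$$

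The surplus obtained by the connections is

$$\Phi=\sum_k\int U_k\,d\nu^k-\sum_l\phi_l(y_l).$$

By Jensen's inequality, $\Phi\le S(z)\le S^*$.

**Theorem 6:** In Problem 2, let each $\phi_l$ be $C^2$ with $\phi_l'(0)>0$. Assume that all $w_r[0]>0$ and that the initial rates lie in a compact subset of $(0,\infty)$. Then, for every $\tau>0$ and $\theta\in(0,1]$, under (11)–(12) the surplus $\Phi$ is nondecreasing and converges to $S^*$. The source rates converge to $x^*$, the link prices converge, and every limit point of the path flows is optimal.

*Proof:* Choose $b$ above all initial rates, with $U_k'(b)<\min_l\phi_l'(0)$ for all $k$. Then choose $a>0$ below all initial rates, with $U_k'(a)>\sum_l\phi_l'(Kb)$ for all $k$. While all rates lie in $I=[a,b]$, the field (11) points inward at both ends of $I$. So the rates remain in $I$.

Within a round, regard the current rate on each path as a function of the rate at the start of the round. These functions obey a Lipschitz differential equation in the space of continuous functions on $I$, so the dynamics are well defined.

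*Step 1: monotonicity.* Rerouting preserves each $\nu^k$, and replaces $z$ by $(1-\theta)z+\theta\hat z$. By Lemma 1 it preserves $x$, $y$, $p$ and $\Phi$.

Within a round, write $e=U_k'(\xi)-q_r$ for a connection on path $r$, and put $E=\sum_r\int e^2\,d\nu_r$. Then

$$\dot\Phi=\sum_r\int\kappa_k(\xi)\,e^2\,d\nu_r\ge\kappa_{\min}E,$$

where $\kappa_{\min}>0$ is the least value of the gains on $I$. So $\Phi$ is nondecreasing, and its increase $G_n$ over round $n$ tends to zero.

*Step 2: convergence of prices.* By Cauchy–Schwarz, $|\dot z_r|\le C\sqrt E$, and hence $|\dot q_r|\le C\sqrt E$. Along a connection, $\dot e=U_k''\kappa_ke-\dot q_r$. Therefore $|\dot E|\le CE$, and $E$ varies by at most a fixed factor within a round. With Step 1 this gives

$$E\le CG_n\qquad\text{throughout round }n. \tag{13}$$

The variation of $z$ and $p$ within round $n$ thus tends to zero. Prices do not jump between rounds, so $p[n+1]-p[n]\to0$.

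At the start of a round $n\ge1$, (12) gives $\nu_r\ge\theta\pi_r\nu^k$, where $\pi_r=\pi_r(\alpha[n-1])$. Consequently

$$E\ge\theta\sum_r\pi_r\int[U_k'(\xi)-q_r]^2\,d\nu^k\ge\theta\sum_k\operatorname{Var}_{\nu^k}\big(U_k'(\xi)\big).$$

Since $|U_k''|$ is bounded away from zero on $I$, (13) shows that $V:=\sum_k\operatorname{Var}_{\nu^k}(\xi)\le CG_n$. Taylor's formula gives $S(z)-\Phi\le CV$. Also, $z_r\le bw_r$ and $|U_k'(x^k)-q_r|\le|e|+C|\xi-x^k|$ give $A(z,p)\le C(E+V)$. At the start of round $n$ we therefore have

$$S(z)-\Phi\le CG_n,\qquad A(z,p)\le CG_n. \tag{14}$$

Since the variation within rounds vanishes, all limit points of the trajectory $(z,p)$ are balanced. By Lemma 3 and Corollary 5, $p[n]$ converges to some $\bar p$, and so does $p(t)$.

*Step 3: the rate advantage.* Condition (i) and the upper bound in (ii) hold because rates lie in $I$. Let $r,r'\in\mathcal R_k$ satisfy $\bar q_r<\bar q_{r'}$. There are $\delta>0$ and $m_0\geq1$, common to all such pairs, with $q_{r'}(t)-q_r(t)\ge\delta$ for $t\ge m_0\tau$.

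By (12), the members of a cohort $m\ge m_0$ on $r$ and on $r'$ start with the same distribution of rates. Later departures from the cohort are independent of the rates. It therefore suffices to compare two connections that have equal rates at time $m\tau$ and remain on $r$ and $r'$.

Use the coordinate $h=\int_a^\xi du/\kappa_k(u)$, in which (11) reads $\dot h=U_k'(\xi)-q_r$. As a function of $h$, the marginal utility is decreasing and Lipschitz, with some constant $\Lambda>0$. The difference $\Delta=h_r-h_{r'}$ satisfies

$$\dot\Delta=-\ell(t)\Delta+q_{r'}-q_r,\qquad0\le\ell(t)\le\Lambda,\qquad\Delta(m\tau)=0.$$

Hence $\Delta\ge\delta':=\delta(1-\exp(-\Lambda\tau))/\Lambda$ for all $t\ge(m+1)\tau$. The two rates then differ by at least $\kappa_{\min}\delta'$, which gives (ii) with $\epsilon=\kappa_{\min}\delta'/b$.

Corollary 5 now shows that all limit flows are optimal, and (14) gives $\Phi\to S^*$. ■

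### B. Dual algorithm and equilibrated rates

For hard capacity constraints we assume, as in Theorem 8 of [8], that congestion control reaches equilibrium before the routes change. With connections pinned, that equilibrium solves the following problem.

**Problem 3 (SYS-$w$):** Given masses $w_r>0$, maximize over $z\ge0$

$$F(w,z)=\sum_rw_r\,U_k(z_r/w_r)-\sum_l\phi_l(y_l).$$

Denote the maximum by $\Psi(w)$. This is a single-path problem with one user for each path. With capacity constraints it is the problem addressed by the dual algorithm of [7]; we also allow barrier costs. Its solution is unique, and admits a price vector $p$ such that

$$\xi_r:=z_r/w_r=f_k(q_r)\qquad\text{for all }r. \tag{15}$$

Let $z[n]$ solve Problem 3 for $w[n]$, and let $p[n]$ be any such price vector.

**Theorem 7:** Let all $w_r[0]>0$ and $\theta\in(0,1]$. Under (9), $\Psi(w[n])$ is nondecreasing and every limit point of $(z[n],p[n])$ is balanced. If the problem is regular, then $\Psi(w[n])\to S^*$, $x[n]\to x^*$, the prices converge, and every limit point of $z[n]$ is optimal. In particular, these conclusions hold for Problem 2, and for Problem 1 with almost every capacity vector.

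*Proof:* *Step 1: monotonicity.* Consider the Jensen gap in round $n$,

$$J_n=S(z[n])-\Psi(w[n])=\sum_k\Big[U_k(x^k)-\sum_{r\in\mathcal R_k}w_rU_k(\xi_r)\Big].$$

Each bracket is nonnegative. Let $\hat z[n]$ be the flows that Lemma 1 associates with $z[n]$, so that $F(\pi(\alpha[n]),\hat z[n])=S(z[n])$. Put

$$\tilde z[n]=(1-\theta)z[n]+\theta\hat z[n].$$

Since $F$ is jointly concave,

$$\Psi(w[n+1])\ge F(w[n+1],\tilde z[n])\ge\Psi(w[n])+\theta J_n. \tag{16}$$

As $\Psi\le S^*$, we have $J_n\to0$. Thus $\Psi(w[n])$ and $S(z[n])$ have a common limit $\bar S$.

*Step 2: bounds.* The flows are bounded because $S(z[n])\ge\Psi(w[0])$. In Problem 2 this bounds the prices. In Problem 1, if $p_l>0$ then (15) gives $c_l=y_l\le\sum_kf_k(p_l)$, which again bounds $p_l$. By (15), all rates are at least some $a>0$.

*Step 3: limit points.* Let $(w,z,p)$ be the limit of $(w[n],z[n],p[n])$ along a subsequence. For every $\delta>0$ there is $C_\delta$ such that

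$$U_k(a)\le U_k(\xi)\le C_\delta+\delta\xi\qquad\text{for }\xi\ge a.$$

Since flows are bounded, it follows that $w_r[n]U_k(\xi_r[n])\to0$ along the subsequence whenever $w_r=0$. Then $J_n\to0$ yields, for each commodity,

$$U_k(x^k)=\sum_{r\in\mathcal R_k:\,w_r>0}w_rU_k(z_r/w_r)\le U_k\Big(\sum_{r\in\mathcal R_k:\,w_r>0}z_r\Big)\le U_k(x^k).$$

Strict concavity and strict monotonicity force

$$z_r=w_r\,x^k\qquad\text{for all }r. \tag{17}$$

Passing to the limit in (15) on the paths with $w_r>0$ shows that $(z,p)$ is balanced.

*Step 4: price increments.* Assume regularity. Take any subsequence along which the triples at $n$ and at $n+1$ converge, to $(w,z,p)$ and $(w^+,z^+,p^+)$ respectively. We show that $p^+=p$.

By (9) and (17), $\tilde z[n]$ converges along the subsequence to the flows $\tilde z_r=w_r^+x^k$. By Lemma 1, $\tilde z$ has the same source rates and link flows as $z$. Therefore $S(\tilde z)=\bar S=S(z^+)$.

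Applying (17) to the second limit gives $z_r^+=w_r^+(x^+)^k$, so $\tilde z$ and $z^+$ have the same support. By Lemma 2, $z^+$ is optimal on that support, and hence so is $\tilde z$. Strict concavity gives $x^+=x$. Consequently $z^+=\tilde z$ and $y^+=y$.

If $z_r>0$, the traffic shares along $r$ stay bounded away from zero on the subsequence, so $w_r^+>0$ by (9). The support of $z$ is thus contained in that of $z^+$. It follows that $(z,p^+)$ is balanced, and regularity gives $p^+=p$.

We conclude that $p[n+1]-p[n]\to0$. By Corollary 5, $p[n]\to\bar p$.

*Step 5: the rate advantage.* Here $\xi_r[m,n]=f_k(q_r[n])$ for every cohort, and (i) holds by Step 2. Let $r,r'\in\mathcal R_k$ satisfy $\bar q_r<\bar q_{r'}$. Then $\bar q_{r'}>0$, so $f_k(q_{r'}[n])$ is bounded. The ratio $f_k(q_r[n])/f_k(q_{r'}[n])$ tends to a limit in $(1,\infty]$. This gives (ii), and Corollary 5 completes the proof. ■

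### C. Asymptotic rate

**Proposition 8:** Under the hypotheses of Theorem 6, or those of Theorem 7 for a regular problem, $S^*-S(z[n])=o(1/n)$.

*Proof:* In the primal case, let $(z,p)$ be the pair at the start of round $n\geq1$, and let $g_n=S^*-\Phi$ at that time. In the equilibrated case, let $(z,p)=(z[n],p[n])$ and $g_n=S^*-\Psi(w[n])$. In both cases $S^*-S(z[n])\le g_n$, and $g_n$ decreases to zero. With $G_n=g_n-g_{n+1}$, we claim that

$$g_n\le S^*-S(z)+CG_n,\qquad A(z,p)\le CG_n. \tag{18}$$

In the primal case this is (14). In the equilibrated case, all limiting path prices satisfy $\bar q_r\ge U_k'((x^*)^k)>0$, so the rates stay in a compact subset of $(0,\infty)$. By (15) and strong concavity on compact intervals,

$$A(z,p)\le C\sum_rw_r(\xi_r-x^k)^2\le C'J_n.$$

Since $J_n\le G_n/\theta$ by (16), the claim follows.

Let $\chi_n$ be the minimum of $\sum_r(z_r^*-z_r)^2/z_r$ over optimal flows $z^*$. Every subsequence has a further subsequence on which $z$ converges to an optimal $z^*$. For that $z^*$, the terms with $z_r^*>0$ tend to zero, and the other terms equal $z_r$, which also tends to zero. Hence $\chi_n\to0$.

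By (7) and Cauchy–Schwarz, $S^*-S(z)\le\sqrt{\chi_nA(z,p)}$. Together with (18), this gives $g_n^2\le\epsilon_nG_n$ for some positive $\epsilon_n\to0$. Unless $g_n$ is eventually zero,

$$\frac1{g_{n+1}}-\frac1{g_n}\ge\frac{G_n}{g_n^2}\ge\frac1{\epsilon_n}\to\infty,$$

so $ng_n\to0$. ■

## V. Practical implementation issues

A router can apply the rule without computing any ratio. When it must place a connection, it samples a current packet for the same destination, with probability proportional to size, and copies that packet's next hop. End-systems run ordinary single-path congestion control. In Theorem 7 rates have no memory, so (9) may also be read as the replacement of finished connections by new ones. In that reading, no connection ever changes path.

The node prices of [8] are computed implicitly. To see this, take $\kappa_k(\xi)=\kappa\xi$, and start a round with $w=\pi(\alpha)$ and equal rates within each commodity. Let $q_i^d$ be the mean price from $i$ to $d$ under $\alpha$. To first order in $\tau$, each $z_r$ is multiplied by $1+\kappa\tau[U_k'(x^k)-q_r]$. The marginal utility and the upstream price have the same mean on all links leaving $i$, so they cancel from the shares. The new ratio is

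$$\alpha_{i,j}^d-\kappa\tau\,\alpha_{i,j}^d\,[p_{i,j}+q_j^d-q_i^d]+O(\tau^2).$$

This is a move toward cheaper routes of the kind prescribed in [8], although no router knows $q_j^d$.

Four assumptions deserve attention in an implementation:

- *Many connections.* The model is a fluid one, and omits sampling noise and feedback delay.
- *Rerouting independent of rates.* A timer satisfies this. The completion of fixed-size transfers does not, since fast connections finish sooner.
- *Positive initial shares.* A next hop that carries nothing is never tried. One whose share has become very small may recover slowly after a change in demand.
- *Acyclic next-hop sets.* A connection pinned to a loop would never leave it. Optimality is relative to the paths that these sets permit.

## VI. Conclusions and future work

When split ratios divide connections, a router's own traffic shares can take the place of node prices. In a fluid model with acyclic next-hop sets and positive initial shares, we proved convergence to maximum surplus under primal congestion control, for smooth costs of positive slope and with no separation of time-scales. With equilibrated rates, we proved it for barrier costs and for almost all capacity vectors.

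Problem 1 remains open at the non-regular capacity vectors, which can include networks with equal capacities. There we have shown only monotonicity and that each limit flow is optimal on its own support. Proposition 8 is asymptotic, and gives no bound on convergence time in terms of network size. Finite populations of connections, and dual price dynamics that run at the speed of rerouting, also remain to be studied.

## Appendix: regularity

*Proof of Lemma 3:* Consider first Problem 2. Let $(z,p)$ and $(z',p')$ be balanced, with the same support. By Lemma 2, $S(z)=S(z')$. The right side of (7) is zero, so (8) holds with equality on every link. Then either $y_l'=y_l$, or $\phi_l$ is affine with slope $p_l$ between these two points. Since $\phi_l$ is $C^1$, in both cases $p_l'=p_l$.

For Problem 1, fix a set $\mathcal Q$ of paths that meets every $\mathcal R_k$. Let $v_{\mathcal Q}(c)$ be the maximum utility under capacities $c$ when only these paths may be used. This is a finite concave function on the open positive orthant.

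Let $(z,p)$ be balanced for $c$, with support $\mathcal Q$. By Lemma 2, $z$ attains $v_{\mathcal Q}(c)$. If $z'$ is supported in $\mathcal Q$ and feasible for capacities $c'$, then

$$\sum_k[U_k((x')^k)-U_k(x^k)]\le\sum_{r\in\mathcal Q}q_r(z_r'-z_r)=\sum_lp_l(y_l'-y_l)\le\sum_lp_l(c_l'-c_l).$$

So $p$ is a supergradient of $v_{\mathcal Q}$ at $c$. A finite concave function on an open convex set is differentiable almost everywhere, and has a unique supergradient wherever it is differentiable [10, Theorems 25.1 and 25.5]. There are finitely many sets $\mathcal Q$, so for almost every $c$ each support determines $p$. ■

## References

[1] V. Bonifaci, K. Mehlhorn and G. Varma, "Physarum can compute shortest paths", *Journal of Theoretical Biology*, vol. 309, pp. 121-133, 2012.

[2] R. Cominetti and C. Guzmán, "Network congestion control with Markovian multipath routing", arXiv:1107.2900.

[3] R. G. Gallager, "A minimum delay routing algorithm using distributed computation", *IEEE Trans. on Communications*, vol. 25(1), pp. 73-85, 1977.

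[4] S. Garg, K. Shiragur, D. M. Gordon and M. Charikar, "Arboreal ants suggest surprising algorithms for the shortest path problem and its variants", arXiv:2011.14722.

[5] F. P. Kelly, A. Maulloo and D. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability", *Jour. Oper. Res. Society*, vol. 49(3), pp. 237-252, 1998.

[6] P. Key, L. Massoulié and D. Towsley, "Path selection and multipath congestion control", IEEE INFOCOM 2007.

[7] S. H. Low and D. E. Lapsley, "Optimization flow control, I: basic algorithm and convergence", *IEEE/ACM Trans. on Networking*, vol. 7(6), pp. 861-874, 1999.

[8] F. Paganini, "Congestion control with adaptive multipath routing based on optimization", *Proc. Conference on Information Sciences and Systems*, 2006.

[9] F. Paganini and E. Mallada, "A unified approach to congestion control and node-based multipath routing", *IEEE/ACM Trans. on Networking*, vol. 17(5), pp. 1413-1426, 2009.

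[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[11] S. Sen, D. Shue, S. Ihm and M. J. Freedman, "Scalable, optimal flow routing in datacenters via local link balancing", ACM CoNEXT 2013.

[12] M. Štrupl, F. Faccio, D. R. Ashley, R. K. Srivastava and J. Schmidhuber, "Reward-weighted regression converges to a global optimum", AAAI 2022; arXiv:2107.09088.

[13] E. Vanini, R. Pan, M. Alizadeh, P. Taheri and T. Edsall, "Let it flow: resilient asymmetric load balancing with flowlet switching", USENIX NSDI 2017.

[14] P. L. Vo, A. T. Le and C. S. Hong, "The multi-path utility maximization and multi-path TCP design", arXiv:1108.3944.
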